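\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Short Proof of the Hardness of Rank-Constrained SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a one-paragraph proof of the theorem of Dai and Lim that semidefinite
programming (SDP) with $m$ linear constraints is NP-hard under any rank
constraint less than $2^{1/2-\epsilon}\sqrt{m}$. The proof is a dimension
count. It has no case distinctions and treats optimization and feasibility
together. We also give (i) a second short proof, with a different
construction, that extends the hardness to every rank constraint below the
Barvinok--Pataki bound $\lfloor(\sqrt{8m+1}-1)/2\rfloor$, and (ii) direct
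proofs of the companion hardness results for SOCP and QCQP.
\end{abstract}

\maketitle

\section{Introduction}
In this paper, we revisit the complexity of semidefinite programming (SDP)
when the rank of the solution may not exceed a given function $r(m)$ of the
number $m$ of linear constraints. The natural benchmark for $r(m)$ is
\[
\rho(m)=\max\Bigl\{k\in\mathbb{Z}^+:\binom{k+1}{2}\le m\Bigr\}
=\Bigl\lfloor\frac{\sqrt{8m+1}-1}{2}\Bigr\rfloor .
\]
In \cite{Barvinok1995,Pataki1998}, it is proved that an SDP with $m$ linear
constraints that has an optimal solution has one of rank at most $\rho(m)$.
In the other direction, Dai and Lim \cite[Theorem~2.1]{DaiLim2022} proved that
rank-constrained SDP is NP-hard if $r(m)<2^{1/2-\epsilon}\sqrt m$ for all large
$m$. Our main purpose is to simplify the proof of this theorem.

Dai and Lim pad a rank-one problem of size $n$ with an identity block. They
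introduce the largest size $\phi(m)$ that fits into $m$ constraints, and then
solve the equation $\phi(m)=n$. This takes a growth estimate for $\phi$, a
discrete intermediate value argument, a search for $m$, and brute force for
small $n$. The argument is run once for monotone $r$ and again, with a running
maximum, for general $r$. Hardness of feasibility is deduced afterwards by
bisection.

In Section~\ref{sec:sdp}, we keep the identity block and remove all of these
other steps. We take $m$ to be a fixed multiple of $n^2$, so large that it
exceeds the dimension of the whole matrix space. Then the constraints fit
without being counted.

The remaining sections are not needed for that proof. In
Section~\ref{sec:sharp}, we replace the padding by Parseval's identity and
obtain NP-hardness under the weaker hypothesis $r(m)<\rho(m)$. In
Section~\ref{sec:socp}, we shorten the hardness proofs in \cite{DaiLim2022} for
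second order cone programming (SOCP) and quadratically constrained quadratic
programming (QCQP). Beyond linear algebra, the proofs of our theorems need
only the NP-hardness of Partition.

\subsection{Further related works}
Raising the rank with an identity block is the ``rank increment'' technique of
\cite{DaiLim2022}. It appears earlier, as graph suspension, in
\cite[Section~3.1]{ELV2013}, where positive semidefinite matrix completion is
shown to be NP-hard for each fixed rank at least two. The use of Partition
for such problems goes back to \cite{Saxe1979}. Hardness for the existential
theory of the reals is studied in \cite{BCP2022,TVX2022}. The only earlier
proof we know of hardness for all $r(m)<2^{1/2-\epsilon}\sqrt m$ is the one in
\cite{DaiLim2022}.

Section~\ref{sec:sharp} combines two familiar ideas. The first is that the
vertices of a cube are its only points of largest norm, which underlies the
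hardness of norm maximization over polytopes \cite{BGKL1990}. The second is to
fix coordinates by prescribing a block of full rank; see \cite{Majumdar2026}
for a recent instance. We are not aware of an earlier statement of
Theorem~\ref{thm:sharp}.

\section{Rank-Constrained SDP}\label{sec:sdp}
Fix a function $r:\mathbb{Z}^+\to\mathbb{Z}^+$, and write $\mathbb{S}^N$ for
the space of real symmetric $N\times N$ matrices. The subject of this section
is the problem
\begin{equation}\label{eq:sdp}
\begin{split}
\underset{X\in\mathbb{S}^N}{\textrm{minimize}}\hspace{2mm} & \tr(AX)\\
\textrm{subject to}\hspace{2mm} & \tr(A_iX)=b_i,\; i=1,\dots,m;\\
& X\succeq0;\\
& \rank(X)\le r(m),
\end{split}
\end{equation}
whose input consists of rational $A,A_1,\dots,A_m\in\mathbb{S}^N$ and
$b_1,\dots,b_m$. Solving \eqref{eq:sdp} includes reporting infeasibility.
As in \cite{DaiLim2022}, NP-hardness refers to polynomial time Turing
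reductions, and redundant constraints are allowed. Thus, a system of at most
$m$ equations becomes a system of exactly $m$ by repeating one of them.

Our reductions use a single value $r(m)$, at an $m$ with $r(m)\le\rho(m)$.
This requires no computability assumption on $r$, since the oracle supplies
the value. Indeed, for $k=1,\dots,\rho(m)$, the condition $X=I_k$ on
$\mathbb{S}^k$ takes at most $m$ equations, and the resulting instance of
\eqref{eq:sdp} is feasible exactly when $k\le r(m)$.

\subsection{Examples of rank-one problems}
We will reduce from the following question about an integer matrix
$W\in\mathbb{S}^n$ and an integer $c$:
\begin{equation}\label{eq:sign}
\textrm{is there }x\in\{\pm1\}^n\textrm{ with }x^TWx=c\,?
\end{equation}
Either example below shows that \eqref{eq:sign} is NP-hard.

\begin{example}
Partition asks, given $a\in\mathbb{Z}^n$, whether $a^Tx=0$ for some
$x\in\{\pm1\}^n$. It is NP-complete \cite{Karp1972}, and it is the case
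$W=aa^T$, $c=0$ of \eqref{eq:sign}.
\end{example}

\begin{example}
If $W$ is the Laplacian of a graph with edge set $E$, then
$x^TWx=\sum_{\{i,j\}\in E}(x_i-x_j)^2$ is four times the size of the cut
defined by $x$. Trying $c=0,4,\dots,4|E|$ solves unweighted Max-Cut, which is
NP-hard \cite{GJS1976}. Hence \eqref{eq:sign}, and with it the SDPs below,
remain hard when all coefficients are polynomially bounded.
\end{example}

\subsection{Complexity of rank-constrained SDP}
The following statement comprises Theorem~2.1 and Corollary~2.2 of
\cite{DaiLim2022}.

\begin{theorem}[Dai--Lim]\label{thm:main}
Let $r:\mathbb{Z}^+\to\mathbb{Z}^+$ and $M,\epsilon>0$ satisfy
\[
r(m)<2^{1/2-\epsilon}\sqrt m\quad\textrm{for all}\quad m\ge M.
\]
Then \eqref{eq:sdp} is NP-hard, and so is deciding whether it is feasible.
\end{theorem}

The idea is that $m$ equations are enough to prescribe every entry of a
symmetric matrix of order about $\sqrt{2m}$. The hypothesis leaves a gap
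proportional to $\sqrt m$ between $r(m)$ and this order, and we place the hard
instance in the gap.

\begin{proof}
Fix an integer $K\ge M$ with $(\sqrt2-2^{1/2-\epsilon})\sqrt K\ge1$. Given an
instance of \eqref{eq:sign}, let $m=Kn^2$ and $r=r(m)$. Then
$n\le(\sqrt2-2^{1/2-\epsilon})\sqrt m<\sqrt{2m}-r$, so
\[
\dim\mathbb{S}^{n+r-1}=\binom{n+r}{2}<\frac{(n+r)^2}{2}<m.
\]
Hence $m$ equations suffice to prescribe any set of entries of
$X\in\mathbb{S}^{n+r-1}$ and to impose one more linear condition. We use them
to require
\begin{equation}\label{eq:pad}
X=\begin{bmatrix}Y&0\\0&I_{r-1}\end{bmatrix},\qquad
Y_{11}=\dots=Y_{nn}=1,\qquad \tr(WY)=c,
\end{equation}
where $Y$ denotes the leading $n\times n$ block of $X$. Such an $X$ is positive
semidefinite of rank at most $r$ if and only if $Y$ is positive semidefinite
of rank at most one, that is, $Y=xx^T$ for some $x\in\mathbb{R}^n$. The
conditions on $Y$ then read $x\in\{\pm1\}^n$ and $x^TWx=c$. Thus, we have
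built in polynomial time an instance of \eqref{eq:sdp}, say with $A=0$, that is
feasible exactly when the answer to \eqref{eq:sign} is yes.
\end{proof}

If $\tr(WY)$ is used as the objective instead of in a constraint, the instance
is always feasible and has optimal value $\min_{x\in\{\pm1\}^n}x^TWx$. This
recovers the reduction from weighted Max-Cut in \cite{DaiLim2022}.

\section{Rank-Constrained SDP Below the Barvinok--Pataki Bound}\label{sec:sharp}
In this section, we close the gap between $2^{1/2-\epsilon}\sqrt m$ and
$\rho(m)$. Since $\rho(m)>\sqrt{2m}-3/2$, the next result also gives a second
proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Let $r:\mathbb{Z}^+\to\mathbb{Z}^+$ and $M>0$ satisfy
\[
r(m)<\rho(m)\quad\textrm{for all}\quad m\ge M.
\]
Then \eqref{eq:sdp} is NP-hard, and so is deciding whether it is feasible.
\end{theorem}

We first explain why another construction is needed. Viewing $X$ as a Gram
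matrix, the zero block in \eqref{eq:pad} forces $n$ unit vectors in
$\mathbb{R}^r$ onto one line, at a cost of $n(r-1)$ equations. When
$r=\rho(m)-1$, only $O(r)$ equations are left after the identity block, so $n$
would have to be bounded. Instead, we copy the $n$ components along the line
into the coordinates of $\lceil n/r\rceil$ auxiliary vectors. One equation on
the lengths of these vectors then forces every component to be $\pm1$.

\begin{proof}
Take an instance of \eqref{eq:sign}. Appending zero rows and columns to $W$, we
may assume $n\ge M$. Let
\[
m=\binom{2n+1}{2}+2n=\binom{2n+2}{2}-1,\qquad r=r(m),\qquad q=\lceil n/r\rceil.
\]
Then $r<\rho(m)=2n$ and $n\le rq\le n+r-1$. A matrix $X\in\mathbb{S}^{r+n+q}$
is positive semidefinite of rank at most $r$ if and only if it is the Gram
matrix of some vectors
$u_1,\dots,u_r,v_1,\dots,v_n,w_1,\dots,w_q\in\mathbb{R}^r$. Write $U$ for the
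$r\times r$ matrix with columns $u_1,\dots,u_r$, and impose
\begin{gather}
U^TU=I_r,\qquad v_1^Tv_1=\dots=v_n^Tv_n=1,\label{eq:unit}\\
(w_1^TU,\dots,w_q^TU)=(u_1^Tv_1,\dots,u_1^Tv_n,0,\dots,0)\in\mathbb{R}^{rq},
\label{eq:copy}\\
\sum_{l=1}^q w_l^Tw_l=n,\qquad \sum_{i,j=1}^n W_{ij}\,v_i^Tv_j=c.\label{eq:last}
\end{gather}
These equations are linear in the entries of $X$ and can be written down in
polynomial time. Their number is
\[
\binom{r+1}{2}+n+rq+2\le\binom{r+2}{2}+2n\le m.
\]

Suppose that they hold, and let $x_j=u_1^Tv_j$. By \eqref{eq:unit}, $U$ is
orthogonal and $|x_j|\le1$. By \eqref{eq:copy} and \eqref{eq:last},
\[
\sum_{j=1}^n x_j^2=\sum_{l=1}^q\lVert U^Tw_l\rVert_2^2
=\sum_{l=1}^q\lVert w_l\rVert_2^2=n.
\]
Hence $x\in\{\pm1\}^n$. As $u_1$ and $v_j$ are unit vectors, this gives
$v_j=x_ju_1$, and the second equation in \eqref{eq:last} becomes $x^TWx=c$.

Conversely, suppose that $x$ solves \eqref{eq:sign}. Take $U=I_r$ and
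$v_j=x_ju_1$, and let $w_1,\dots,w_q$ be the consecutive blocks of length $r$
of $(x_1,\dots,x_n,0,\dots,0)\in\mathbb{R}^{rq}$. Then
\eqref{eq:unit}--\eqref{eq:last} hold.
\end{proof}

Note that Theorem~\ref{thm:sharp}, like Theorem~\ref{thm:main}, concerns the
problem in which $m$ is part of the input. It does not assert hardness along
every sequence of values of $m$.

\section{Rank-Constrained SOCP and QCQP}\label{sec:socp}
We now turn to the two other hardness theorems in \cite{DaiLim2022}, and first
recall the ranks defined there. Consider a problem with any number of linear
equations and with $k$ inequality constraints, of which $t(x)$ are tight at the
feasible point $x$. In SOCP, the inequalities are
$\lVert A_ix+b_i\rVert_2\le c_i^Tx+d_i$, and
\[
\rank(x)=2k-t(x)-e(x),
\]
where $e(x)$ counts the inequalities whose two sides both vanish. In QCQP, the
inequalities are $x^TQ_ix+c_i^Tx+d_i\le0$ with $Q_i\succeq0$, and
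\[
\rank(x)=2k+1-t(x).
\]

\begin{theorem}[{\cite[Theorems~4.2 and~4.4]{DaiLim2022}}]
For each fixed integer $s\ge0$, SOCP with the constraint $\rank(x)\le k+s$ and
QCQP with the constraint $\rank(x)\le k+s+1$ are NP-hard.
\end{theorem}

Following \cite{DaiLim2022}, we absorb $s$ with inequalities that are never
tight. Starting from Partition makes their lifting to a matrix variable
unnecessary.

\begin{proof}
Given an instance $a\in\mathbb{Z}^n$ of Partition, take the zero objective, the
equation $a^Tx=0$, the inequalities $|x_j|\le1$ for $j=1,\dots,n$, and $s$
copies of $|x_1|\le2$. For QCQP, square both sides of each inequality. Here
$k=n+s$ and $e(x)=0$, so in both problems the rank constraint reads
$t(x)\ge n$. The last $s$ inequalities are never tight at a feasible point.
Hence the rank constraint holds exactly when $x\in\{\pm1\}^n$.
\end{proof}

\section{Conclusion}
We proved the hardness theorem of Dai and Lim, together with its feasibility
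version, by comparing the number of constraints with the dimension of the
matrix space. A second construction locates their phase transition exactly.
With $r(m)=\rho(m)$, the rank constraint does not change the value of any SDP
whose optimum is attained. With $r(m)=\rho(m)-1$ for all large $m$, even
feasibility is NP-hard.

\begin{thebibliography}{99}

\bibitem{Barvinok1995}
A.~I. Barvinok.
Problems of distance geometry and convex properties of quadratic maps.
\emph{Discrete Comput. Geom.}, 13:189--202, 1995.

\bibitem{BCP2022}
D.~Bertsimas, R.~Cory-Wright, and J.~Pauphilet.
Mixed-projection conic optimization: a new paradigm for modeling rank
constraints.
\emph{Oper. Res.}, 70(6), 2022. arXiv:2009.10395.

\bibitem{BGKL1990}
H.~L. Bodlaender, P.~Gritzmann, V.~Klee, and J.~van Leeuwen.
Computational complexity of norm-maximization.
\emph{Combinatorica}, 10:203--225, 1990.

\bibitem{DaiLim2022}
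Z.~Dai and L.-H. Lim.
Rank-constrained hyperbolic programming.
arXiv:2207.11299, 2022.

\bibitem{ELV2013}
M.~E.-Nagy, M.~Laurent, and A.~Varvitsiotis.
Complexity of the positive semidefinite matrix completion problem with a rank
constraint.
In \emph{Discrete Geometry and Optimization}, Fields Inst. Commun. 69,
pages 105--120. Springer, 2013. arXiv:1203.6602.

\bibitem{GJS1976}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoret. Comput. Sci.}, 1:237--267, 1976.

\bibitem{Karp1972}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Majumdar2026}
A.~Majumdar.
Affine rank minimization is ER-complete.
arXiv:2602.14037, 2026.

\bibitem{Pataki1998}
G.~Pataki.
On the rank of extreme matrices in semidefinite programs and the multiplicity
of optimal eigenvalues.
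\emph{Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{Saxe1979}
J.~B. Saxe.
Embeddability of weighted graphs in $k$-space is strongly NP-hard.
In \emph{Proc. 17th Allerton Conference on Communication, Control, and
Computing}, pages 480--489, 1979.

\bibitem{TVX2022}
L.~Tun\c{c}el, S.~A. Vavasis, and J.~Xu.
Computational complexity of decomposing a symmetric matrix as a sum of positive
semidefinite and diagonal matrices.
arXiv:2209.05678, 2022.

\end{thebibliography}

\end{document}
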